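# Approximate Co-Sufficient Sampling with an Unknown Noise Distribution: The Resolution Limit of Regression Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate co-sufficient sampling (aCSS) calibrates arbitrary test statistics, but in a linear model it needs a specified noise distribution. We ask how much of the data can be copied without one. Fit $K$ regression quantiles and record the position of each observation relative to each fit. We prove that this array of regression ranks is distribution-free up to a total variation error $C\{K\lambda(d+\log K)\}^{1/2}$, for every design with $d$ columns, an intercept and maximal leverage $\lambda$. Copies simulated from exponential noise therefore calibrate every statistic of the array. The resulting growth condition is sharp at both ends, up to one logarithm. For fixed $K$ and $\lambda\asymp d/n$, it suffices that $d^2=o(n)$, and the rate $d/\sqrt n$ is attained. For fixed $d$, it suffices that $K=o(n/\log n)$, whereas the complete regression rank-score process can fail to be asymptotically distribution-free even in simple linear regression.

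**Keywords:** Approximate exchangeability; Conditional independence; Goodness-of-fit test; Quantile regression; Regression rank scores.

## 1 Introduction

Consider testing
$$
H_0:\quad X=Z\theta+\varepsilon,\qquad \varepsilon_1,\dots,\varepsilon_n\ \text{i.i.d. from } F, \tag{1}
$$
where $Z\in\mathbb R^{n\times d}$ is fixed and both $\theta$ and $F$ are unknown. This is a goodness-of-fit problem. It also covers testing $X\perp\!\!\!\perp Y\mid Z$ when (1) is the model for $X\mid Z$, because under that null (1) holds conditionally on $Y$.

Resampling tests compare a statistic $T$ of the data, or of a reduction $S$ of the data, with its values on copies:
$$
\mathrm{pval}=\frac1{M+1}\Big(1+\sum_{j=1}^M 1\{T(\widetilde S^{(j)})\ge T(S)\}\Big). \tag{2}
$$
For every $T$, the excess Type-I error is at most $\mathrm d_{\rm exch}$, the total variation distance from $(S,\widetilde S^{(1)},\dots,\widetilde S^{(M)})$ to the nearest exchangeable law. Barber and Janson (2022) introduced aCSS to make this distance small in parametric models. Zhu and Barber (2023), Xie and Huang (2025) and Bhaduri et al. (2025) enlarged the class of models and estimators.

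Xie and Huang (2025, Appendix A.5) give a version based on the quantile estimator. Unlike their other estimators, it needs no perturbation, and its optimality is decided by the residual signs alone. Their sampler still uses the noise density, which quantile regression is usually chosen to avoid. This suggests a question. *Can the residual signs themselves be copied without knowing $F$, and at how many quantile levels at once?*

In a location model the signs at all levels are the ranks, which are exactly distribution-free. With covariates, the answer turns out to depend on the resolution.

*Our contributions.*

1. For every design with an intercept, we bound the total variation distance between the law of the signs at $K$ levels and a reference law that is easy to simulate (Theorem 3.3). The noise needs no moments.
2. We show that the dimension condition is optimal for fixed $K$, and that the resolution condition is optimal up to a logarithm for fixed $d$ (Theorem 4.1).
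3. We verify that the resulting test can approach the local power of an oracle that knows $F$ (Theorem 5.1).

The closest work concerns regression rank scores. Gutenbrunner and Jurečková (1992) and Gutenbrunner et al. (1993) show that linear rank-score statistics have distribution-free limits in fixed dimension. He and Zhu (2003) and Maistre et al. (2014) calibrate particular lack-of-fit statistics by simulating from a convenient noise law. Our algorithm uses that idea. What is new is a guarantee for all statistics at once, with $K$ and $d$ growing.

Portnoy (2012) approximates the joint density of two regression quantiles in fixed dimension, under a Cramér-type condition on the design. Knight (2008) studies the limit law of the interpolated observations. Normal approximations to the estimator in growing dimension are given by He and Shao (2000) and reviewed by He et al. (2023). These results do not control the joint law of the $n$ signs. Shah and Bühlmann (2018) calibrate arbitrary statistics of scaled least squares residuals under Gaussian noise. Lei and Bickel (2021) allow exchangeable noise, with specially constructed statistics.

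Throughout, $Z$ has rank $d$ and its column space contains the constant vector. We write $H$ for the hat matrix and $\lambda=\max_iH_{ii}$. The vectors $z_1,\dots,z_n\in\mathbb R^d$ are the rows of an orthonormal basis of the column space, so $\sum_iz_iz_i^\top=I$ and $\|z_i\|^2=H_{ii}$. The standard normal distribution function is $\Phi$. Proofs are in the Appendix.

## 2 aCSS with regression ranks

### 2.1 Review: regression quantiles and rank scores

Let $\rho_\tau(x)=x(\tau-1\{x<0\})$. The regression quantile $\hat\theta(\tau)$ of Koenker and Bassett (1978) minimizes $\sum_i\rho_\tau(X_i-Z_i^\top\theta)$. In case of ties we take the lexicographically smallest minimizer. This choice is equivariant under $X\mapsto bX+Z\theta_0$ for $b>0$.

Let $s\in\{-,0,+\}^n$ be the vector of residual signs. For independent responses with densities, the set $h=\{i:s_i=0\}$ almost surely indexes exactly $d$ linearly independent rows. By the subgradient condition there is then a unique $\psi\in[\tau-1,\tau]^n$ with
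$$
\psi_i=\tau\ \text{ if } s_i=+,\qquad \psi_i=\tau-1\ \text{ if } s_i=-,\qquad \sum_i\psi_iz_i=0. \tag{3}
$$
These are the centred regression rank scores. They are a function of $s$ and $Z$, and they maximize $X^\top\psi$ over $\{\psi\in[\tau-1,\tau]^n:Z^\top\psi=0\}$.

Given levels $\tau_1<\dots<\tau_K$, let $S\in\{-,0,+\}^{n\times K}$ have the residual signs at level $\tau_k$ as its $k$th column. We call $S$ the array of *regression ranks*. For equally spaced levels, it places each central observation within a block of about $n/K$ ranks.

### 2.2 Sampling the copies

The law of $S$ does not depend on $\theta$, and we denote it by $Q_F$. Let $G$ be the standard exponential distribution.

> **Algorithm 1. aCSS with unknown noise distribution.**
>
> (i) Compute $S$ from $(X,Z)$.
>
> (ii) For $j=1,\dots,M$, draw $n$ independent standard exponential responses and compute their regression ranks $\widetilde S^{(j)}$ with the same design and levels.
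>
> (iii) Return (2) for any statistic $T(S)=T(S,Z,Y)$.

For example, $T$ may measure how well an arbitrary learning algorithm predicts the regression ranks from $(Y,Z)$. No sample splitting is needed.

## 3 Approximate validity

**Assumption 3.1 (Levels).** For a fixed $a\in(0,1/2)$, all levels lie in $[a,1-a]$ and $\tau_{k+1}-\tau_k\ge a/K$.

**Assumption 3.2 (Noise).** $F$ has a density $f$ that is positive and twice continuously differentiable on an open interval containing $[F^{-1}(a),F^{-1}(1-a)]$.

Our result also covers the standardized estimation errors $\delta_k\in\mathbb R^d$, defined by
$$
Z_i^\top\{\hat\theta(\tau_k)-\theta\}=F^{-1}(\tau_k)+\sigma(\tau_k)\,z_i^\top\delta_k,\qquad \sigma(\tau)=\frac{1-\tau}{f(F^{-1}(\tau))}.
$$
Let $P_F$ be the joint law of $(S,\delta_1,\dots,\delta_K)$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2 there is a constant $C$, depending only on $a$ and $F$, such that for every design*
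$$
\mathrm d_{TV}(Q_F,Q_G)\le \mathrm d_{TV}(P_F,P_G)\le C\sqrt{K\lambda\,(d+\log K)}.
$$

Replacing $S$ by an independent draw from $Q_G$ makes it exchangeable with the copies. This gives the following guarantee.

**Corollary 3.4.** *Under $H_0$ and the same assumptions, for every $M$, every statistic $T$ and every $\alpha\in[0,1]$, Algorithm 1 satisfies*
$$
\mathbb P(\mathrm{pval}\le\alpha)-\alpha\ \le\ \mathrm d_{\rm exch}(S,\widetilde S^{(1)},\dots,\widetilde S^{(M)})\ \le\ C\sqrt{K\lambda\,(d+\log K)}.
$$

The design enters only through $d$ and $\lambda$, so discrete covariates and factorial layouts are covered. If $\lambda=O(d/n)$, the test is asymptotically valid whenever
$$
Kd\,(d+\log K)=o(n).
$$

The proof compares the two laws directly, without a Gaussian approximation. It has three ingredients:

1. We reflect the model for $F$ about the model for $G$. First-order terms cancel in the product of the two likelihood ratios, leaving a sum of squares.
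2. Under exponential noise, and on the event that the fits do not cross, the increments between successive fits are independent and log-concave given the signs. This is a regression analogue of Rényi's (1953) representation of order statistics.
3. An exponential inequality for $h$ shows that the interpolated design points are rarely aligned with one another.

## 4 Limits on the dimension and the resolution

One family of designs shows that neither restriction can be dropped. Take $d/2$ separate simple linear regressions, each with its own intercept and slope. In each, the covariate takes the values $-2,0,1$ with multiplicities $m,m,2m$. Then $n=2md$ and $\lambda=11d/(6n)$.

**Theorem 4.1.** *Let $F$ be uniform on $[0,1]$. There are $c>0$ and $m_0$, depending only on $a$, such that the following hold for these designs, for every even $d$ and every $m\ge m_0$.*

*(i) For any levels satisfying Assumption 3.1, including a single level,*
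$$
\mathrm d_{TV}(Q_F,Q_G)\ge c\min(1,d/\sqrt n).
$$
*The distance tends to one if $d^2/n\to\infty$.*

*(ii) If the levels are the $K=3n/d+1$ multiples of $1/(8m)$ in $[1/8,7/8]$, then $\mathrm d_{TV}(Q_F,Q_G)\ge c$.*

For fixed $K$, part (i) matches Theorem 3.3 up to a constant. For $d=2$, part (ii) and Theorem 3.3 locate the transition between $K=n/\log n$ and $K\asymp n$. Regression ranks grouped in blocks much longer than $\log n$ carry asymptotically no information about $F$, while ungrouped ranks can carry some.

By the triangle inequality, no other reference law avoids these bounds. The proof uses only the rank scores, which are almost surely unique for these designs, so the conclusion does not depend on tie-breaking. In particular, the distribution-free limits of linear rank-score statistics do not extend to all functionals of the rank-score process.

## 5 Power analysis

Consider the alternative $X=Z\theta+\beta Y+\varepsilon$ with $Y$ fixed. Put $y^\circ=(I-H)Y/\|(I-H)Y\|$, and let $\psi^{(k)}$ be the rank scores at level $\tau_k$. We use
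$$
T=\sum_k\omega_k\,(y^\circ)^\top\psi^{(k)}
$$
with fixed weights $\omega\ne0$. Write $f_k=f(F^{-1}(\tau_k))$ and $v_\omega^2=\sum_{k,l}\omega_k\omega_l(\tau_k\wedge\tau_l-\tau_k\tau_l)$.

**Theorem 5.1.** *Fix the levels. Suppose that Assumptions 3.1 and 3.2 hold and that $F$ has finite Fisher information $I(F)$ for location. Let $d\lambda\to0$, $\|y^\circ\|_\infty\to0$, $\beta\|(I-H)Y\|\to b$ and $M\to\infty$. Then the power of Algorithm 1 at level $\alpha\in(0,1)$ tends to*
$$
\Phi\Big(b\sum_k\omega_kf_k/v_\omega-\Phi^{-1}(1-\alpha)\Big).
$$

This is the classical rank-score power formula of Gutenbrunner et al. (1993), here in growing dimension. Set $\tau_0=0$, $\tau_{K+1}=1$ and $f_0=f_{K+1}=0$. The best weights give the shift $b\sqrt{I_K}$, where
$$
I_K=\sum_{k=0}^K\frac{(f_{k+1}-f_k)^2}{\tau_{k+1}-\tau_k}.
$$
As the partition of $[0,1]$ is refined, $I_K$ tends to $I(F)$. The shift $b\sqrt{I(F)}$ is that of the optimal test with $F$ known and $\theta$ unknown. The best weights depend on $F$, but validity holds for any weights.

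## 6 Discussion

The signs behind quantile aCSS can be copied without knowing the noise distribution, at nearly full resolution in fixed dimension. The method copies the regression ranks rather than the whole response, and it relies on the noise having a common law.

Three questions remain open. We do not know whether the logarithm in Theorem 3.3 is needed. When $d$ and $K$ both grow, we place the worst-case threshold for $K$ only between $n/\{d(d+\log n)\}$ and $n/d$. Finally, our lower bounds concern particular designs, and other designs may tolerate $d$ beyond $\sqrt n$.

# Appendix

Appendix A develops the technical tools, and Appendix B proves the theorems. We take $\theta=0$ by equivariance. Write $\Delta=\sqrt{d\lambda}$ and $\Gamma_A=\sum_{i\in A}z_iz_i^\top$. Constants $c,C$ depend only on $a$ and $F$ and may change between lines. We use four standard facts.

**(F1)** If a density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq I/b$, its covariance is at most $bI$ (Brascamp and Lieb, 1976). By moment comparison for log-concave laws, every unit linear functional then has fourth central moment at most $Cb^2$.

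**(F2)** Let $A$ contain each index independently, with $b_1I\preceq\mathbb E\Gamma_A\preceq b_2I$. Then $b_1I/2\preceq\Gamma_A\preceq2b_2I$ except with probability at most $2de^{-b_1/(8\lambda)}$ (Tropp, 2012).

**(F3)** Let $g_i$ be independent random functions with $g_i(0)=0$ and Lipschitz constants at most $L_i\in\{0,1\}$. Let $\kappa_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $\vartheta>0$,
$$
\mathbb E\exp\Big\{\vartheta\sup_{\|\eta\|\le r}\Big|\sum_i(g_i-\mathbb Eg_i)(z_i^\top\eta)\Big|\Big\}\le\mathbb E\exp\Big\{4\vartheta r\Big\|\sum_i\kappa_iL_iz_i\Big\|\Big\}.
$$

**(F4)** For probability measures $\pi,\pi'$ and bounded $g$, we have $\int g\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^g\,d\pi$.

## A Technical tools

### A.1 The joint density

The next lemma extends the density formula of Koenker and Bassett (1978). It allows each level to see a different monotone transformation of the data, which the reflection argument requires.

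**Lemma A.1.** *Let $U_1,\dots,U_n$ be independent uniforms and let $\Psi_{ik}$ be absolutely continuous distribution functions. Fit level $\tau_k$ to the responses $\Psi_{ik}^{-1}(U_i)$, and write the fitted values as $t_{ik}=z_i^\top\delta_k$. Put $u_{ik}=\Psi_{ik}(t_{ik})$, $u_{i0}=0$ and $u_{i,K+1}=1$.*

*On the set where $u_{i1}<\dots<u_{iK}$ for every $i$, the density of $(S,\delta_1,\dots,\delta_K)$ is $A(S)\prod_ip_i$, where*
$$
p_i=\begin{cases}u_{i,k+1}-u_{ik}&\text{if row } i \text{ is } k \text{ pluses followed by minuses},\\ \Psi_{ik}'(t_{ik})&\text{if row } i \text{ is } k-1 \text{ pluses, a zero, and then minuses}.\end{cases}
$$
*The factor $A(S)$ does not depend on the $\Psi_{ik}$, and it vanishes unless every row has one of these forms. Given $(S,\delta_1,\dots,\delta_K)$ in this set, the $U_i$ are independent. Each is uniform on $(u_{ik},u_{i,k+1})$ in the first case and equals $u_{ik}$ in the second.*

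*Proof.* Whether a point is the lexicographically smallest minimizer of a convex function depends only on the increments of the function near that point. For the check loss, these increments are determined by the residual signs. Hence there is a set $\mathcal S_k$ of sign vectors, depending only on $Z$ and $\tau_k$, such that an interpolant of $d$ observations is the level-$\tau_k$ fit exactly when its sign vector lies in $\mathcal S_k$.

On the stated set, the interpolated sets $h_k$ are disjoint. Change variables from the level-$k$ responses indexed by $h_k$ to $\delta_k$. Each remaining $U_i$ is constrained only to lie in its interval. Integrating these out proves the lemma, with
$$
A(S)=\prod_k1\{S_{\cdot k}\in\mathcal S_k\}\,|\det(z_i)_{i\in h_k}|
$$
for arrays of the stated form. ∎

### A.2 One step under exponential noise

In the rest of Appendix A the noise is standard exponential, with quantiles $q(\tau)=-\log(1-\tau)$. We fix a small constant $c_1\le1/4$. We then assume $Kd\lambda\le c_0$, where $c_0$ is sufficiently small given $c_1$.

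A *step* is a pair $(\tau,\tau')$ of the form $(\tau_k,\tau_{k+1})$ or $(0,\tau_k)$. At level $0$, the fit is zero, all signs are $+$, and $h=\emptyset$. Primes refer to level $\tau'$. Write the difference of the fitted values as
$$
x_i=y_i'-y_i=\ell+z_i^\top\eta,\qquad \ell=q(\tau')-q(\tau)\in[a/K,\log(1/a)].
$$
Thus $\Delta^2/\ell\le c_0/a$ is small. We have $\eta=\delta_{k+1}-\delta_k$ for the first kind of step and $\eta=\delta_k$ for the second. Define
$$
\mathcal P=\{i:s_i=+\},\qquad \mathcal J=\{i:s_i=+,\ s_i'=-\},\qquad B=\max_{\|w\|=1}\sum_{i\in h}|z_i^\top w|\le d\sqrt\lambda .
$$
With $\bar z=\sum_iz_i$, the balance equation (3) gives
$$
\Big\|\sum_{s_i=+}z_i-(1-\tau)\bar z\Big\|\le B,\qquad \Big\|\sum_{s_i\ne-}z_i-(1-\tau)\bar z\Big\|\le B. \tag{4}
$$
The good event for the step is
$$
\mathcal G(\tau,\tau')=\big\{\|\eta\|\le r_*,\ \ c_2\ell I\preceq\Gamma_{\mathcal J}\preceq4\ell I\big\},\qquad r_*=c_1\ell/\sqrt\lambda,
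$$
where $c_2>0$ is small and depends only on $a$. When $\|\eta\|\le r_*$, every $x_i$ lies in $[\ell/2,2\ell]$, so the two fits do not cross.

**Lemma A.2.** *For every step, $\mathbb P\{\mathcal G(\tau,\tau')^c\}\le Ce^{-c\ell/\lambda}$.*

*Proof.* Condition on the fit and signs at level $\tau$. Suppose for now that
$$
y_i\ge0\ \text{ for all } i,\qquad \Gamma_{\mathcal P}\succeq a^2I/2. \tag{5}
$$
By Lemma A.1 and lack of memory, the residuals $r_i=\varepsilon_i-y_i$, $i\in\mathcal P$, are independent standard exponentials. On $\|\eta\|\le r_*$, the objective at level $\tau'$ equals, up to a constant,
$$
J(\eta)=(1-\tau')\sum_ix_i-\sum_{i\in\mathcal P}\min(x_i,r_i).
$$
The gradient of $\mathbb EJ$ at zero is $e^{-\ell}\{(1-\tau)\bar z-\sum_{\mathcal P}z_i\}$. By (4) its norm is at most $d\sqrt\lambda$. The Hessian of $\mathbb EJ$ is at least $e^{-2\ell}\Gamma_{\mathcal P}\succeq cI$ on the ball. Since $d\sqrt\lambda/r_*=\Delta^2/(c_1\ell)$ is small,
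$$
\mathbb EJ(\eta)-\mathbb EJ(0)\ge c_3r_*^2\qquad\text{when }\|\eta\|=r_*,
$$
for some $c_3>0$.

Let $\Xi$ be the largest deviation of $J(\eta)-J(0)$ from its mean on the ball. Apply (F3) with $L_i=1\{r_i\le2\ell\}$ and
$$
g_i(v)=L_i\{(\ell+v-r_i)_+-(\ell-r_i)_+\}.
$$
Bound the resulting norm using a $1/2$-net of the sphere with at most $5^d$ points. Since $\mathbb Ee^{x\kappa_iL_i}\le e^{2\ell x^2}$ for $|x|\le1$, we obtain
$$
\mathbb Ee^{\vartheta\Xi}\le5^d\exp(128\,\ell\vartheta^2r_*^2)\qquad\text{if }8\vartheta r_*\sqrt\lambda\le1.
$$
Taking $\vartheta$ to be a small multiple of $1/\ell$ gives $\mathbb P(\Xi\ge c_3r_*^2)\le5^de^{-c\ell/\lambda}$. Outside this event, convexity places every minimizer in the ball.

When $\|\eta\|\le r_*$,
$$
\{i\in\mathcal P:r_i<\ell/2\}\subseteq\mathcal J\subseteq\{i\in\mathcal P:r_i\le2\ell\},\qquad \{i\in\mathcal P:r_i>2\ell\}\subseteq\mathcal P'.
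$$
Fact (F2) now gives the bounds on $\Gamma_{\mathcal J}$. The prefactors $5^d$ and $d$ are absorbed because $d\lambda/\ell$ is small.

Condition (5) is trivial for $\tau=0$. For $\tau>0$, apply the argument just given to the step $(0,\tau)$. The last inclusion and (F2) show that (5) fails with probability at most $Ce^{-c/\lambda}$. ∎

**Lemma A.3.** *Condition on $(s,s')$ and $\mathcal G(\tau,\tau')$, and also on $\mathcal G(0,\tau)$ if $\tau>0$. Then $\eta$ is independent of the level-$\tau$ fit, whose law is the same as given $s$ and $\mathcal G(0,\tau)$ alone. Writing $\mu$ for the conditional mean of $\eta$, we have under this conditioning*
$$
\|\mu\|\le C(B+B'+\Delta),\qquad \mathbb E|w^\top(\eta-\mu)|^4\le C\ell^2\|w\|^4\quad(w\in\mathbb R^d).
$$

*Proof.* **Step 1: Factorize the density.** In Lemma A.1, an index in $\mathcal J$ contributes $e^{-y_i}(1-e^{-x_i})$. An index with $s_i'\ne-$ contributes $e^{-y_i}e^{-x_i}$. The other factors involve only $y$. The joint density is therefore proportional to the one-level density times $e^{-V(\eta)}$, where
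$$
V(\eta)=\sum_{i\in\mathcal J}\varphi(x_i)+\sum_{s_i'\ne-}x_i,\qquad \varphi(x)=-\log(1-e^{-x}).
$$
Given the signs, the conditioning event is a product of balls. This proves the first claim.

We have $\varphi'(\ell)=-1/(e^\ell-1)=-(1-\tau')/(\tau'-\tau)$. By (4), $\sum_{\mathcal J}z_i$ is within $B+B'$ of $(\tau'-\tau)\bar z$. The multiples of $\bar z$ in the gradient cancel, leaving
$$
\|\nabla V(0)\|\le C(B+B')/\ell.
$$

**Step 2: Extend the potential.** On $[\ell/2,2\ell]$ we have $\varphi''\asymp\ell^{-2}$ and $|\varphi'''|\le C\ell^{-3}$. Extend $\varphi$ to $\mathbb R$ by keeping $\varphi''$ constant on each side of this interval. Then $\nabla^2V\succeq cI/\ell$ on $\mathbb R^d$. Let $\widetilde{\mathbb E}$ refer to the density proportional to $e^{-V}$ on $\mathbb R^d$, with mean $\tilde\mu$.

Integration by parts gives $\widetilde{\mathbb E}\,\eta^\top\nabla V=d$. Strong convexity then yields
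$$
\widetilde{\mathbb E}\|\eta\|^2\le C\{\ell d+(B+B')^2\}\le C\ell d .
$$
In particular, the complement of the ball has probability at most $C\Delta^2/\ell\le1/2$.

**Step 3: Bound the mean.** Expanding $\widetilde{\mathbb E}\nabla V=0$ gives
$$
0=\nabla V(0)+\varphi''(\ell)\Gamma_{\mathcal J}\tilde\mu+\sum_{i\in\mathcal J}b_iz_i,\qquad |b_i|\le C\ell^{-3}\{\ell H_{ii}+(z_i^\top\tilde\mu)^2\},
$$
where the bound on $b_i$ uses (F1). The upper bound on $\Gamma_{\mathcal J}$ implies
$$
\sum_{i\in\mathcal J}H_{ii}^2\le4\ell\Delta^2,\qquad \sum_{i\in\mathcal J}(z_i^\top\tilde\mu)^4\le4\ell\lambda\|\tilde\mu\|^4. \tag{6}
$$
It also implies $\|\sum_{\mathcal J}b_iz_i\|^2\le4\ell\sum_{\mathcal J}b_i^2$. Hence
$$
\|\tilde\mu\|\le C(B+B'+\Delta)+C\sqrt\lambda\,\|\tilde\mu\|^2/\ell.
$$
The last term can be absorbed, since $\sqrt\lambda\|\tilde\mu\|/\ell\le C\Delta/\sqrt\ell$ is small.

By Cauchy–Schwarz and (F1), conditioning on the ball moves the mean by at most $C\sqrt\ell\,(\Delta^2/\ell)^{1/2}=C\Delta$. The fourth-moment bound is (F1) applied on the ball. ∎

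### A.3 The interpolated observations

The deterministic bound $B\le d\sqrt\lambda$ is too large by a factor $\sqrt d$. We remove this factor using a change of measure and PAC-Bayesian smoothing, a device used in regression by Audibert and Catoni (2011).

**Lemma A.4.** *Fix $\tau=\tau_k$, and put $\mathcal G=\mathcal G(0,\tau)$ and $\mu=\mathbb E(\delta_k\mid s,\mathcal G)$. For every $\gamma\in[0,1]^n$,*
$$
\mathbb E\Big[1_{\mathcal G}\exp\Big\{\tfrac14\sum_{i\in h}\gamma_i-C\|\mu\|^2-C\sum_i\gamma_iH_{ii}\Big\}\Big]\le1. \tag{7}
$$
*Moreover, $\mathbb EB^4\le C\Delta^4$.*

*Proof.* **Step 1: Change the noise laws.** Write $q=q(\tau)$, $t_i=z_i^\top\delta_k$ and $\mathbb E_s=\mathbb E(\cdot\mid s,\mathcal G)$. In Lemma A.1, replace $G(q+t)$ by $G(q+(1+\gamma_i)t)$. The resulting likelihood ratio $\Lambda$ satisfies $\mathbb E1_{\mathcal G}\Lambda\le1$. On $\mathcal G$ we have $|t_i|\le c_1q$, so Taylor expansion gives
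$$
\log\Lambda\ge\sum_{i\in h}\log(1+\gamma_i)-\sum_i\gamma_ie_it_i-C\sum_i\gamma_it_i^2.
$$
Here $e_i=1$ if $s_i\ne-$, and $e_i=-(1-\tau)/\tau$ otherwise.

The variables $\xi_i=(2U_i-1)/\tau$ are independent, centred and bounded by $1/a$. For $i\notin h$, Lemma A.1 gives $|\mathbb E_s\xi_i-e_i|\le C\mathbb E_s|t_i|$. For $i\in h$, we have $|\mathbb E_s\xi_i-e_i|\,|\mathbb E_st_i|\le0.1$ if $c_1$ is small. Lemma A.3 gives $\mathbb E_st_i^2\le CH_{ii}+(z_i^\top\mu)^2$. With $\zeta=\sum_i\gamma_i\xi_iz_i$, it follows that
$$
\mathbb E_s\log\Lambda\ge\tfrac12\sum_{i\in h}\gamma_i-\mu^\top\mathbb E_s\zeta-C\|\mu\|^2-C\sum_i\gamma_iH_{ii}. \tag{8}
$$

Let $N$ be a standard Gaussian vector and $\Sigma=\sum_i\gamma_i^2z_iz_i^\top\preceq I$. Hoeffding's lemma gives
$$
\mathbb Ee^{a^2\|\zeta\|^2/4}=\mathbb Ee^{aN^\top\zeta/\sqrt2}\le\mathbb Ee^{N^\top\Sigma N/4}\le e^{\operatorname{tr}\Sigma/2}.
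$$
By conditional Jensen, both
$$
1_{\mathcal G}\exp(\mathbb E_s\log\Lambda)\qquad\text{and}\qquad 1_{\mathcal G}\exp\big(a^2\|\mathbb E_s\zeta\|^2/4-\operatorname{tr}\Sigma/2\big)
$$
have mean at most one. So does their geometric mean. Combining this with (8) and $\mu^\top\mathbb E_s\zeta\le\|\mu\|^2/a^2+a^2\|\mathbb E_s\zeta\|^2/4$ proves (7).

**Step 2: Make the bound uniform over directions.** Put $u_0=\sqrt{\lambda/d}$. For $u\in[u_0,\sqrt\lambda]$ define $\nu>0$ by $\nu^6=u^4/(d\lambda^2)$. Take $\gamma_i=1\{|z_i^\top v|>u\}$, and let $E_u$ be the average of the exponential in (7) over $v\sim N(0,\nu^2I)$. Then $\mathbb E1_{\mathcal G}E_u\le1$, so $1_{\mathcal G}\log_+E_u$ has $L^4$ norm at most $C$.

Fix a unit vector $w$ and let $v\sim N(w,\nu^2I)$. The mean of $\gamma_i$ is at least $1/2$ when $|z_i^\top w|>u$. For every $i$ it is at most
$$
4(z_i^\top w)^2/u^2+48\nu^4H_{ii}^2/u^4.
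$$
Fact (F4) therefore gives, simultaneously for all unit $w$,
$$
\begin{aligned}
\#\{i\in h:|z_i^\top w|>u\}&\le C\Big(\|\mu\|^2+\frac\lambda{u^2}+\frac{d\lambda^2\nu^4}{u^4}+\frac1{\nu^2}+\log_+E_u\Big)\\
&\le C\big\{\|\mu\|^2+d(u_0/u)^{4/3}+\log_+E_u\big\}.
\end{aligned}
$$
The count is at most $d$ for $u<u_0$ and is zero for $u>\sqrt\lambda$. Integrating over $u$, and noting that $du_0=\Delta$, we obtain on $\mathcal G$
$$
B\le C\Delta+C\sqrt\lambda\|\mu\|^2+C\int_{u_0}^{\sqrt\lambda}\log_+E_u\,du.
$$
By Lemma A.3 and $B+\Delta\le2d\sqrt\lambda$, the middle term is at most $Cd\lambda(B+\Delta)$ and can be absorbed. Minkowski's inequality gives $\mathbb E1_{\mathcal G}B^4\le C\Delta^4$. Finally, Lemma A.2 gives $\mathbb E1_{\mathcal G^c}B^4\le C\Delta^4d^2e^{-c/\lambda}\le C\Delta^4$, since $d\le1/\lambda$. ∎

## B Proof of main results

### B.1 Proof of Theorem 3.3

The first inequality holds because $S$ is a marginal. For the second we may assume $K\lambda(d+\log K)\le c_0$, since otherwise the bound is trivial.

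Let $\mathcal A$ be the intersection of the good events of all steps. It is a set of values of $(S,\delta_1,\dots,\delta_K)$. By Lemma A.2,
$$
P_G(\mathcal A^c)\le CKe^{-c/(K\lambda)}\le CK\lambda. \tag{9}
$$
All expectations below are under $P_G$.

**Step 1: Construct the reflected model.** For small $|t|$ put
$$
R(\tau,t)=F\big(F^{-1}(\tau)+\sigma(\tau)t\big)-G\big(q(\tau)+t\big).
$$
The choice of $\sigma$ gives $R(\tau,0)=\partial_tR(\tau,0)=0$. By Assumption 3.2, $\partial_t^2R$ is bounded and Lipschitz in $\tau\in[a,1-a]$. Hence
$$
|\partial_tR|\le C|t|,\qquad |R|\le Ct^2,\qquad |R(\tau',t)-R(\tau,t)|\le C|\tau'-\tau|\,t^2. \tag{10}
$$

By equivariance, $P_F$ is the law in Lemma A.1 with $\Psi_k^+(t)=F(F^{-1}(\tau_k)+\sigma(\tau_k)t)$. Define
$$
\Psi_k^-(t)=G(q(\tau_k)+t)-R(\tau_k,t)\qquad\text{for }|t|\le c_1q(\tau_k).
$$
For small $c_1$ this function is strictly increasing with values in $(0,1)$. Extend it to an absolutely continuous distribution function. The $\Psi_k^-$ need not arise from a single noise law, but they define a probability law through the construction in Lemma A.1.

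Write $t_{ik}=z_i^\top\delta_k$, $v_{ik}=t_{i,k+1}-t_{ik}$ and $\ell_k=q(\tau_{k+1})-q(\tau_k)$. On $\mathcal A$, each gap $u_{i,k+1}-u_{ik}$ of the exponential model with $1\le k<K$ is at least $c\ell_k$. By (10), passing to $\Psi^\pm$ changes this gap by a relative amount at most
$$
C\big(t_{ik}^2+|t_{ik}v_{ik}|/\ell_k+v_{ik}^2/\ell_k\big).
$$
The two outer gaps change by relative amounts at most $Ct_{i1}^2$ and $Ct_{iK}^2$. The derivatives change by a relative amount at most $C|t_{ik}|$. For small $c_1$, all these amounts are at most $1/2$.

The ordering condition of Lemma A.1 therefore holds on $\mathcal A$ in all three models. The two likelihood ratios on $\mathcal A$ have the form
$$
\Lambda^\pm=1_{\mathcal A}\prod_i(1\pm D_i),\qquad \mathbb E\Lambda^\pm\le1.
$$
With $\mathcal J_k$ denoting the set $\mathcal J$ of the step $(\tau_k,\tau_{k+1})$,
$$
\sum_iD_i^2\le C\sum_{k\le K}\Big(\sum_it_{ik}^4+\sum_{i\in h_k}t_{ik}^2\Big)+C\sum_{k<K}\sum_{i\in\mathcal J_k}\frac{t_{ik}^2v_{ik}^2+v_{ik}^4}{\ell_k^2}. \tag{11}
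$$

**Step 2: Bound the sum of squares.** Given the signs at level $\tau_k$ and $\mathcal G(0,\tau_k)$, Lemma A.3 bounds the fourth moment of $t_{ik}$ by $CH_{ii}^2(1+B_k)^4$. Both $\sum_iH_{ii}^2$ and $\sum_{i\in h_k}H_{ii}$ are at most $\Delta^2$. By Lemma A.4, each $k$ contributes at most $C\Delta^2$ to the expectation on $\mathcal A$ of the first sum in (11).

For the second sum, enlarge $\mathcal A$ to $\mathcal G(0,\tau_k)\cap\mathcal G(\tau_k,\tau_{k+1})$ and condition on the two sign vectors. Put $N_k=1+(B_k+B_{k+1})/\Delta$, so that $\mathbb EN_k^4\le C$. Since $\Delta^2\le\ell_k$, Lemma A.3 bounds the conditional fourth moments of $t_{ik}$ and $v_{ik}$ by
$$
CH_{ii}^2N_k^4\qquad\text{and}\qquad C\ell_k^2H_{ii}^2N_k^4,
$$
respectively. By Cauchy–Schwarz and (6), the $k$th term has conditional mean at most
$$
CN_k^4\,\ell_k^{-1}\sum_{i\in\mathcal J_k}H_{ii}^2\le CN_k^4\Delta^2.
$$
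Together with (9), this gives
$$
\epsilon:=P_G(\mathcal A^c)+\mathbb E\Big[1_{\mathcal A}\sum_iD_i^2\Big]\le CKd\lambda.
$$

**Step 3: Compare the laws.** On $\mathcal A$,
$$
\sqrt{\Lambda^+\Lambda^-}=\prod_i(1-D_i^2)^{1/2}\in\Big[1-\sum_iD_i^2,\ 1\Big].
$$
Thus $\mathbb E\sqrt{\Lambda^+\Lambda^-}\ge1-\epsilon$, and so $\mathbb E(\sqrt{\Lambda^+}-\sqrt{\Lambda^-})^2\le2\epsilon$. Cauchy–Schwarz gives $\mathbb E|\Lambda^+-\Lambda^-|\le2\sqrt{2\epsilon}$. The geometric mean lies between $\Lambda^+$ and $\Lambda^-$. Therefore
$$
\mathrm d_{TV}(P_F,P_G)\le\mathbb E(1-\Lambda^+)_+\le\epsilon+2\sqrt{2\epsilon}\le C\sqrt{Kd\lambda}.\qquad∎
$$

### B.2 Proof of Theorem 4.1

**Step 1: Solve for the rank scores.** The problem separates over the $d/2$ regressions, so consider one of them. Use the superscripts $-,0,+$ for the groups with covariate $-2,0,1$. The weights $w_i=\tau-\psi_i\in[0,1]$ minimize $\sum_iw_iX_i$. Their group totals are constrained by
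$$
N^-+N^0+N^+=4m\tau,\qquad N^+=2N^-.
$$
Within each group, the smallest observations are filled first. Raising $N^+$ from $j-1$ to $j$ uses total mass $3/2$, at a cost per unit mass of
$$
W_j=\big(2X^+_{(j)}+X^-_{(\lceil j/2\rceil)}\big)/3.
$$
The solution therefore merges the $W_j$, each of mass $3/2$, with the middle observations, each of mass $1$. It fills them in increasing order until the total mass is $4m\tau$. This solution is almost surely unique.

We couple the two noise laws through common uniforms, taking $X_i=U_i$ or $X_i=q(U_i)$.

**Step 2: Prove (i).** Fix one level $\tau$. Put $j=2\lfloor m\tau\rfloor$ and $l=\lfloor4m\tau-3j/2\rfloor+1$. The event
$$
A=\{N^+\ge j\}=\{W_j<X^0_{(l)}\}
$$
is determined by $S$. Let $U^+,U^-,U^0$ be the three independent uniform order statistics involved, and put $\bar U=(2U^++U^-)/3$. By Stirling's formula, each of the three has density at least $c\sqrt m$ within $2m^{-1/2}$ of $\tau$, once $m$ is large.

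Under uniform noise, $A=\{\bar U<U^0\}$. Since $q''\ge1$,
$$
\{2q(U^+)+q(U^-)\}/3\ge q(\bar U)+(U^+-U^-)^2/9.
$$
So the event $A$ for exponential noise is contained in the event $A$ for uniform noise. For small $c'>0$, their difference contains
$$
\big\{|U^\pm-\tau|\le m^{-1/2},\quad |U^+-U^-|\ge m^{-1/2},\quad 0<U^0-\bar U<c'/m\big\},
$$
which has probability at least $c/\sqrt m$.

The number of regressions in which $A$ occurs is binomial with $d/2$ trials. The standard bound
$$
\mathrm d_{TV}\{\mathrm{Bin}(N,\pi),\mathrm{Bin}(N,\pi')\}\ge c\min(1,\sqrt N|\pi-\pi'|)
$$
proves the first claim, because $\sqrt{d/(2m)}=d/\sqrt n$. Chebyshev's inequality proves the second.

**Step 3: Prove (ii).** Let $J$ be the set of odd $j\in[m/2,3m/2)$. Let $T$ count the middle observations of the first regression that lie in $\bigcup_{j\in J}(W_j,W_{j+1})$. Successive levels add mass $1/2$, so the rank scores reveal the merged order between masses $m/2$ and $7m/2$. The relevant $W_j$ lie between masses $m+o_p(m)$ and $3m+o_p(m)$. Hence $T$ agrees with a fixed function of $S$ with probability tending to one, under both laws.

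Given the outer groups, $T$ is binomial with $m$ trials. Call its success probability $\pi_F$ or $\pi_G$. For odd $j$,
$$
W_{j+1}-W_j=\tfrac23\big(X^+_{(j+1)}-X^+_{(j)}\big).
$$
With $g_j=U^+_{(j+1)}-U^+_{(j)}$, it follows that $\pi_F=\frac23\sum_Jg_j$. The largest spacing is $O_p(\log m/m)$, so
$$
\begin{aligned}
\pi_G&=\frac23\sum_{j\in J}g_j\,e^{X^+_{(j)}-W_j}+O_p\Big(\frac{\log m}m\Big)\\
&=\pi_F+\frac29\sum_{j\in J}g_j\,\frac{U^+_{(j)}-U^-_{(\lceil j/2\rceil)}}{1-j/(2m)}+o_p(m^{-1/2}).
\end{aligned}
$$

Represent the uniform spacings as normalized exponentials. The two standardized quantile processes converge to independent Brownian bridges $\mathbb B^+$ and $\mathbb B^-$. The sum $\sum_Jg_j$ is half the sum of all spacings in the range plus half their alternating sum. After scaling, the alternating sum is asymptotically normal and independent of the bridges. The measure with mass $g_j$ at $j/(2m)$, $j\in J$, converges to half of Lebesgue measure on $[1/4,3/4]$.

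Consequently $(T-m/6)/\sqrt m$ converges in law to $V_0+V_1$ under uniform noise, and to $V_0+V_1+V_2$ under exponential noise. Here $V_0$ collects the alternating sum and the binomial fluctuation. It is centred normal, is independent of the bridges, and has the same variance in both cases. The other terms are
$$
V_1=\frac{\mathbb B^+(3/4)-\mathbb B^+(1/4)}{3\sqrt2},\qquad V_2=\frac19\int_{1/4}^{3/4}\frac{\mathbb B^+(u)/\sqrt2-\mathbb B^-(u)}{1-u}\,du.
$$
Their covariance is
$$
\operatorname{Cov}(V_1,V_2)=\frac1{216}\int_{1/4}^{3/4}\frac{2u-1}{1-u}\,du>0.
$$
The two limits are thus centred normal laws with different variances. Some fixed interval has different probabilities under them, which proves (ii). ∎

### B.3 Proof of Theorem 5.1

Work first under $H_0$, at one level $\tau$. Put $t_i=z_i^\top\delta$ and $\Psi(t)=F(F^{-1}(\tau)+\sigma(\tau)t)$.

Under exponential noise, Step 2 of Appendix B.1 gives $\sum_it_i^4=o_p(1)$. Inequality (7) with $\gamma_i=|y_i^\circ|/\|y^\circ\|_\infty$ gives
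$$
\sum_{i\in h}|y^\circ_i|=O_p(\|y^\circ\|_\infty+\Delta)=o_p(1).
$$
Theorem 3.3 transfers both statements to $F$.

Let $\psi_i^0=\tau-1\{U_i\le\tau\}$ and $\chi_i=\mathbb E(2U_i-1\mid s,\delta)$. For $i\notin h$, Lemma A.1 gives $\chi_i=\psi_i+\Psi(t_i)-\tau$. The $U_i$ are independent both unconditionally and given $(s,\delta)$. Hence, for $i\ne j$,
$$
\mathbb E\chi_i\chi_j=\mathbb E\psi_i^0\chi_j=\mathbb E\psi_i^0\psi_j^0=0.
$$
With $\epsilon_n=\max_i|\Psi(t_i)-\tau|=o_p(1)$, we have
$$
|\psi_i^0-\chi_i|\le\epsilon_n+2\cdot1\{|U_i-\tau|\le\epsilon_n\}.
$$
Thus $\max_i\mathbb E(\psi_i^0-\chi_i)^2\to0$, and orthogonality gives $(y^\circ)^\top(\psi^0-\chi)=o_p(1)$.

Since $(y^\circ)^\top t=0$, Taylor expansion gives
$$
\sum_iy_i^\circ\{\Psi(t_i)-\tau\}=O_p\Big\{\Big(\sum_it_i^4\Big)^{1/2}\Big\}=o_p(1).
$$
It follows that $(y^\circ)^\top\psi=(y^\circ)^\top\psi^0+o_p(1)$. By Lindeberg's theorem, $T$ converges to $N(0,v_\omega^2)$ under both $F$ and $G$. The Monte Carlo critical value therefore tends to $v_\omega\Phi^{-1}(1-\alpha)$.

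Under the alternative, $S$ equals the array of regression ranks of $\varepsilon+\{b+o(1)\}y^\circ$. These laws are contiguous to the null, with log-likelihood ratio
$$
-b\sum_iy_i^\circ\,(f'/f)(\varepsilon_i)-b^2I(F)/2+o_p(1)
$$
(Hájek and Šidák, 1967, Chapter VI). The covariance of $\psi_i^0$ with $-(f'/f)(\varepsilon_i)$ is $f(F^{-1}(\tau))$. Le Cam's third lemma gives $T\to N(b\sum_k\omega_kf_k,\ v_\omega^2)$ in law, and the result follows. ∎
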